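\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tcal}{\hat\tau_{cal}}
\newcommand{\tun}{\hat\tau_{unadj}}

\title{A short proof that calibrated Oaxaca--Blinder estimators do no harm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusting a randomized experiment with a misspecified nonlinear model can cost precision. Cohen and Fogarty showed that a linear calibration step removes this risk: the calibrated estimator is asymptotically Gaussian, with variance at most that of the difference in means. We give a proof of about a page. From sampling theory it uses only the variance and the central limit theorem for the mean of a simple random sample. An exact identity reduces the question to one about a four-dimensional Gaussian vector, where calibration amounts to subtracting a conditional expectation. The same proof allows collinear predictions whenever the calibration slopes are bounded in probability. An example shows that the theorem fails if collinearity is left unrestricted.
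\end{abstract}

\section{Introduction}

\citet{lin} proved that fitting a linear regression in each arm of a completely randomized experiment cannot worsen asymptotic precision, whether or not a linear model is true. \citet{gb} replaced the linear fits by nonlinear ones. Their generalized Oaxaca--Blinder estimators remain asymptotically Gaussian but lose Lin's guarantee. \citet[Theorem~1]{cf} restored it by \emph{calibration}, which regresses the outcomes in each arm on the fitted values of both nonlinear models.

Their proof treats the calibrated fits as a new pair of prediction functions. It shows that the calibration coefficients are consistent, and then that the new functions inherit the hypotheses of the theory of Guo and Basse. That theory supplies a linear expansion and a limit law. The variance is then matched with that of an infeasible estimator using deterministic covariates, to which Lin's theorem is applied.

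Later work has broadened the setting. \citet{bannick} and \citet{ma} treat covariate-adaptive designs with units sampled from a superpopulation. For finite populations, \citet{qu} study predictions obtained by Z-estimation. \citet[\S4.2]{wc} use calibration in permutation tests, and they too state the efficiency comparison through an oracle estimator.

We prove the theorem of Cohen and Fogarty directly, with no inheritance arguments, no auxiliary estimator, and no appeal to the theorems of Lin or of Guo and Basse. The estimation error is an exact function of two summaries of the outcomes and predictions: their imbalance between the arms, and their covariance within each arm. One lemma shows that the imbalance has a Gaussian limit whose covariance is proportional to the limit of both within-arm covariances. In the limit, therefore, the two calibration regressions compute conditional expectations given the same Gaussian vector, and the theorem becomes the law of total variance.

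Several ingredients are known. For fixed covariates, \citet{ld20} write an adjusted estimator as the difference in means minus a linear function of the covariate imbalance, and view the best adjustment as a projection; see \citet{tsiatis} for the superpopulation counterpart. The weighting of the potential outcomes in our identity \eqref{eq:error} appears in \citet[Lemma~A.1]{cf} and \citet[Equation~2]{wc}. \citet[Assumption~3]{ma} express the prediction error condition as a difference of arm means, and allow collinearity by bounding a Moore--Penrose inverse. Our contribution is the short route: we apply the identity to the fitted predictions themselves and pass to the limit before projecting.

\section{Notation and review}

\subsection{Notation for completely randomized designs}

Unit $i=1,\ldots,N$ has fixed potential outcomes $y_i(0),y_i(1)$ and fixed covariates $x_i$. A uniformly chosen set of $n_1$ units is treated ($Z_i=1$), and the other $n_0$ are controls ($Z_i=0$). Put $p_z=n_z/N$. All quantities may depend on $N$, and $p_1\to p\in(0,1)$.

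Let $a=(a_1,\ldots,a_N)$ be a list of scalars or vectors, possibly random. Write $\av{a}$ for its average over all units and $\av{a}_z$ for its average over arm $z$. For scalars, $\sd(a)$ and $\sd_z(a)$ are the corresponding standard deviations. These and all covariances of lists use the divisors $N$ and $n_z$. We identify a function $f$ with the list of its values $f(x_i)$. The estimand is $\bar\tau=\av{y(1)-y(0)}$, and the difference in means is $\tun=\av{y(1)}_1-\av{y(0)}_0$.

The \emph{imbalance} of $a$ is $\Delta(a)=N^{1/2}(\av{a}_1-\av{a}_0)$. It is linear in $a$ and vanishes on constants. Since $\av{a}=p_0\av{a}_0+p_1\av{a}_1$,
\begin{equation}\label{eq:arms}
N^{1/2}(\av{a}_1-\av{a})=p_0\,\Delta(a),\qquad
N^{1/2}(\av{a}_0-\av{a})=-p_1\,\Delta(a).
\end{equation}

\subsection{The calibrated Oaxaca--Blinder estimator}

Let $\hat\mu_0,\hat\mu_1$ be prediction functions fitted to the observed data, and put $\tilde x_i=(\hat\mu_0(x_i),\hat\mu_1(x_i))^\top$. Given slopes $\beta_0,\beta_1\in\mathbb R^2$, possibly random, take the intercepts $\alpha_z=\av{y(z)-\beta_z^\top\tilde x}_z$ and define
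\[
\hat\tau(\beta)=\av{\hat y(1)-\hat y(0)},\qquad
\hat y_i(z)=\begin{cases}y_i(z)&\text{if }Z_i=z,\\ \alpha_z+\beta_z^\top\tilde x_i&\text{if }Z_i\ne z.\end{cases}
\]
Zero slopes give $\tun$. The calibrated estimator is $\tcal=\hat\tau(\hat\beta)$, where $\hat\beta_z$ is a least squares slope in arm $z$. That is,
\begin{equation}\label{eq:normal}
\hat M_z\hat\beta_z=\hat m_z,
\end{equation}
where $\hat M_z$ is the covariance matrix of $\tilde x$ in arm $z$ and $\hat m_z$ is the covariance of $\tilde x$ with $y(z)$ in that arm.

The following assumptions, each imposed for $z=0,1$, keep the names and numbers they have in \citet{cf}. The third is needed only for a comparison in Theorem~\ref{thm:compare}.

\begin{assumption}[Stability]\label{a:stable}
There are deterministic functions $\dot\mu_z$, which may depend on $N$, with $\av{(\hat\mu_z-\dot\mu_z)^2}=o_p(1)$.
\end{assumption}

\begin{assumption}[Vanishing error process]\label{a:process}
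$N^{1/2}\{\av{\hat\mu_z-\dot\mu_z}_z-\av{\hat\mu_z-\dot\mu_z}\}=o_p(1)$.
\end{assumption}

\begin{assumption}[Prediction unbiasedness]\label{a:unbiased}
$\av{\hat\mu_z}_z=\av{y(z)}_z$.
\end{assumption}

\begin{assumption}[Limiting means and variances]\label{a:limits}
The list $v_i=(y_i(0),y_i(1),\dot\mu_0(x_i),\dot\mu_1(x_i))^\top$ has a convergent mean, and its covariance matrix converges to some $\Sigma$.
\end{assumption}

\begin{assumption}[Bounded fourth moments]\label{a:moments}
$\av{y(z)^4}$ and $\av{\dot\mu_z^4}$ are bounded in $N$.
\end{assumption}

Let $M$ be the lower right $2\times2$ block of $\Sigma$. Cohen and Fogarty take $M$ to be nonsingular, a standing condition that is stated in their Appendix~B and used in their Lemma~A.3. We require less.

\begin{assumption}[Non-degenerate calibration]\label{a:rank}
Either {\rm(a)} $M$ is nonsingular, or {\rm(b)} the chosen solutions of \eqref{eq:normal} satisfy $\hat\beta_z=O_p(1)$ for $z=0,1$.
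\end{assumption}

Appendix~\ref{app:rank} relates (b) to their treatment of rank deficiency, and shows that without Assumption~\ref{a:rank} the estimator need not even be consistent.

\section{Linear calibration does no harm}

Let $V=(Y_0,Y_1,X_0,X_1)^\top$ be a centered Gaussian vector with covariance $\Sigma/\{p(1-p)\}$, and put
\[
X=(X_0,X_1)^\top,\qquad T=pY_0+(1-p)Y_1 .
\]
Gaussian laws may be degenerate, and $\Rightarrow$ denotes convergence in distribution.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:stable}, \ref{a:process} and \ref{a:limits}--\ref{a:rank},
\[
N^{1/2}(\tun-\bar\tau)\Rightarrow T,\qquad
N^{1/2}(\tcal-\bar\tau)\Rightarrow T-E(T\mid X).
\]
Both limits are centered Gaussian, and the variance of the second is at most that of the first.
\end{theorem}

This form of the limit also yields Theorem~2 of \citet{cf}, which concerns two other members of the family $\hat\tau(\beta)$. The singly calibrated estimator $\hat\tau_{GBcal}$ of \citet[Equation~8]{gb} regresses on $\hat\mu_z$ alone in arm $z$. The uncalibrated estimator $\hat\tau_{gOB}$ imputes with $\hat\mu_z$ itself; under Assumption~\ref{a:unbiased} it corresponds to $\beta_0=(1,0)^\top$ and $\beta_1=(0,1)^\top$.

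\begin{theorem}\label{thm:compare}
Under the same assumptions, let $\beta_0,\beta_1$ converge in probability to constants. Then $N^{1/2}\{\hat\tau(\beta)-\bar\tau\}$ has a centered Gaussian limit with variance at least $\var\{T-E(T\mid X)\}$. This applies to $\hat\tau_{gOB}$ under Assumption~\ref{a:unbiased}, and to $\hat\tau_{GBcal}$ when the diagonal entries of $M$ are positive.
\end{theorem}

The proofs are in Appendices~\ref{app:lemma} and~\ref{app:proofs}.

\section{Further insight into linear calibration}

The proof obtains the limit of the calibrated estimator as
\[
p\{Y_0-E(Y_0\mid X)\}+(1-p)\{Y_1-E(Y_1\mid X)\}.
\]
Both arms condition on the same vector, so the two residuals combine into the residual of $T$. The covariance between the two potential outcomes, which cannot be estimated, never has to be computed. Single calibration instead conditions $Y_0$ on $X_0$ and $Y_1$ on $X_1$, and the combination need not be a residual of $T$. For instance, let $p=1/2$ and $X_1=Y_1=-Y_0$, with $X_0$ independent of $Y_1$. Then $T=0$, whereas single calibration has the limit $-Y_1/2$.

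Each arm also uses the other arm's prediction, although Assumption~\ref{a:process} mentions $\hat\mu_z$ only in arm $z$. Equation~\eqref{eq:arms} explains why nothing more is needed. The assumption is equivalent to $\Delta(\hat\mu_z-\dot\mu_z)=o_p(1)$, which treats the two arms alike.

\section{Discussion}

The assumptions on the fitted models enter the proof only through Lemma~\ref{lem:limits}. Stability controls the within-arm covariances, and the error process condition controls the imbalance. The dimension of $\tilde x_i$ plays no role. One may therefore append any fixed number of deterministic features, provided that the enlarged list satisfies Assumptions~\ref{a:limits}--\ref{a:rank}. This enlarges $X$, so it cannot increase $\var\{T-E(T\mid X)\}$, which recovers Theorem~A.1 of \citet{cf}. We have not treated variance estimation or the superpopulation extensions.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

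\section{Helpful Technical Results}\label{app:lemma}

We use two classical facts about the mean of a simple random sample from a \emph{deterministic scalar} list $a$, rewritten by means of \eqref{eq:arms}. See \citet[Equation~1 and Theorem~1]{ld17}; the second is due to \citet{hajek}.
\begin{enumerate}
\item[(i)] $\Delta(a)$ has mean zero and variance $N\sd(a)^2/\{(N-1)p_0p_1\}$. Hence $\av{a}_z=\av{a}+o_p(1)$ if $\av{a^2}$ is bounded.
\item[(ii)] If $\sd(a)\to\sigma$ and $\max_i a_i^2=o(N)$, then $\Delta(a)\Rightarrow\mathcal N\bigl(0,\sigma^2/\{p(1-p)\}\bigr)$. For $\sigma=0$ this follows from (i).
\end{enumerate}

\begin{lemma}\label{lem:limits}
Put $\hat v_i=(y_i(0),y_i(1),\tilde x_i^\top)^\top$. Under Assumptions \ref{a:stable}, \ref{a:process}, \ref{a:limits} and \ref{a:moments}, $\Delta(\hat v)\Rightarrow V$, and the covariance matrix of $\hat v$ in each arm converges in probability to $\Sigma$.
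\end{lemma}

\begin{proof}
Fix $t\in\mathbb R^4$ and put $a=t^\top v$, $\hat a=t^\top\hat v$ and $\sigma=(t^\top\Sigma t)^{1/2}$. By the Cram\'er--Wold device and polarization, it suffices to show that
\[
\Delta(\hat a)\Rightarrow\mathcal N\bigl(0,\sigma^2/\{p(1-p)\}\bigr),\qquad \sd_z(\hat a)=\sigma+o_p(1).
\]
Both statements hold with $a$ in place of $\hat a$, since $\sd(a)\to\sigma$ and $\av{a^4}$ is bounded. The first is (ii), as $\max_i a_i^2\le(N\av{a^4})^{1/2}$. The second is (i) applied to $a$ and to $a^2$.

Now $\hat a-a$ is a fixed linear combination of $\hat\mu_0-\dot\mu_0$ and $\hat\mu_1-\dot\mu_1$. So Assumption~\ref{a:process} and \eqref{eq:arms} give $\Delta(\hat a)-\Delta(a)=o_p(1)$, while the triangle inequality and Assumption~\ref{a:stable} give
\[
|\sd_z(\hat a)-\sd_z(a)|\le\sd_z(\hat a-a)\le\{\av{(\hat a-a)^2}/p_z\}^{1/2}=o_p(1).\qedhere
\]
\end{proof}

\section{Main Proofs}\label{app:proofs}

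\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any slopes, the residuals $r(z)=y(z)-\alpha_z-\beta_z^\top\tilde x$ sum to zero over arm $z$. The imputation error $\hat y(z)-y(z)$ is zero in that arm and equals $-r(z)$ in the other. Its average is therefore $-\av{r(z)}=\av{r(z)}_z-\av{r(z)}$, and \eqref{eq:arms} gives the exact identity
\begin{equation}\label{eq:error}
N^{1/2}\{\hat\tau(\beta)-\bar\tau\}=\sum_{z=0}^1p_{1-z}\bigl\{\Delta(y(z))-\beta_z^\top\Delta(\tilde x)\bigr\}.
\end{equation}
Taking zero slopes and using Lemma~\ref{lem:limits}, we get $N^{1/2}(\tun-\bar\tau)\Rightarrow T$.

As $V$ is centered Gaussian, $E(Y_z\mid X)=b_z^\top X$ for a vector $b_z$ satisfying $\operatorname{cov}(X)\,b_z=\operatorname{cov}(X,Y_z)$. The covariance of $V$ is a positive multiple of $\Sigma$, so Lemma~\ref{lem:limits} gives $\hat M_z\to M$ and $\hat m_z\to Mb_z$ in probability. We claim that
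\begin{equation}\label{eq:swap}
(\hat\beta_z-b_z)^\top\Delta(\tilde x)=o_p(1).
\end{equation}
Under Assumption~\ref{a:rank}(a) this is immediate, because \eqref{eq:normal} gives $\hat\beta_z\to b_z$ in probability and $\Delta(\tilde x)=O_p(1)$. Under (b), equation \eqref{eq:normal} still gives $M(\hat\beta_z-b_z)=o_p(1)$. Moreover $X$ lies almost surely in the range of $M$, so $\Delta(\tilde x)=MM^+\Delta(\tilde x)+o_p(1)$, where $M^+$ is the Moore--Penrose inverse. Multiplying by $(\hat\beta_z-b_z)^\top=O_p(1)$ gives \eqref{eq:swap}.

By \eqref{eq:error}, \eqref{eq:swap} and Lemma~\ref{lem:limits},
\[
N^{1/2}(\tcal-\bar\tau)\Rightarrow p(Y_0-b_0^\top X)+(1-p)(Y_1-b_1^\top X)=T-E(T\mid X).
\]
The limit is linear in $V$, hence centered Gaussian. Its variance is $\var(T)-\var\{E(T\mid X)\}\le\var(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By \eqref{eq:error} and Lemma~\ref{lem:limits}, the limit is $T-c^\top X$ for a constant vector $c$. No function of $X$ is closer to $T$ in mean square than $E(T\mid X)$, which gives the inequality. The slopes of $\hat\tau_{gOB}$ are constant. For $\hat\tau_{GBcal}$, the coefficient of $\hat\mu_z$ is an entry of $\hat m_z$ divided by a diagonal entry of $\hat M_z$, so it converges by Lemma~\ref{lem:limits}.
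\end{proof}

\section{Rank-Deficiency}\label{app:rank}

This section is not used in the proofs above. For collinear predictions, \citet[Appendix~G]{cf} select the least squares solution $(\hat\alpha_z,\hat\beta_z)$ of minimum norm and impose a constant rank condition. Suppose that $\rank\hat M_z=\rank M$ with probability tending to one. The eigenvalues of $\hat M_z$ converge in probability to those of $M$, so the nonzero ones stay away from zero and $\hat M_z^+=O_p(1)$. The solution $\hat M_z^+\hat m_z$ of \eqref{eq:normal} and its intercept are then $O_p(1)$, and hence so is the solution of minimum norm. Thus Assumption~\ref{a:rank}(b) holds.

Assumption~\ref{a:rank}(b) can also hold when the ranks differ. If $\hat\mu_0$ and $\hat\mu_1$ are themselves least squares fits on $x_i$ with intercepts, then $\hat\beta_0=(1,0)^\top$ and $\hat\beta_1=(0,1)^\top$ solve \eqref{eq:normal}, whatever the rank of $M$.

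Finally, Assumption~\ref{a:rank} cannot be omitted.

\begin{example}
Let $x_i=y_i(0)=y_i(1)=i/N$, so that $\bar\tau=0$, and let $n_0,n_1\ge2$. For both values of $z$ take
\[
\dot\mu_z(x_i)=x_i/N,\qquad \hat\mu_z(x_i)=(x_i+Z_i)/N.
\]
The $x_i$ are distinct, so $\hat\mu_z$ is a function of the covariate that can be built from the data in arm $z$. Assumptions~\ref{a:stable} and~\ref{a:process} hold because $|\hat\mu_z(x_i)-\dot\mu_z(x_i)|\le1/N$, and Assumptions~\ref{a:limits} and~\ref{a:moments} are clear. In arm $z$ the relation $y_i(z)=N\hat\mu_z(x_i)-z$ is exact, and $\hat\mu_0=\hat\mu_1$ is not constant there. Every least squares solution therefore gives $\hat y_i(z)=x_i+Z_i-z$ for all $i$. Hence $\tcal=-1$ for every allocation.
\end{example}

In this example the fitted and the deterministic predictions have covariance matrices of rank one for every $N$, whereas $M=0$. A constant rank condition must therefore be understood to include the limit $M$, as it does above.

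\end{document}
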